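# Polynomial-Size Density Trees Need a Kullback–Leibler Penalty Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal dyadic decision tree of Blanchard, Schäfer, Rozenholc and Müller satisfies a Kullback–Leibler oracle inequality for density estimation with a penalty of order $(dK+\log n)\log(d)/n$ per leaf. Here $d$ is the dimension, $n$ the sample size and $K$ the number of cuts allowed per axis. We determine how far this can be improved when the output is a mixture of $T$ trees of size polynomial in $d$. For large $d$, bounded $K$ and a sufficiently large fixed leading constant, the best penalty has order $(\log d+d/\log(2T))/n$. This holds when the comparison trees have up to $D$ leaves, with $d\log_2d\le D\le n$, and the output trees may have $D^3$ leaves. For general $K$ our bounds differ by a factor $\log^3(2K)$. A single tree thus needs a penalty of order $d/n$, whereas unrestricted mixtures need only $\log(d)/n$. Up to a factor $\log d$, the lower bound persists when the true density is itself a small dyadic tree.

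## 1 Introduction

This work measures the statistical cost of reporting a density estimate as one tree, or as a small forest. A single tree is easy to read, and it is commonly accepted that some accuracy is given up in return. We show that under Kullback–Leibler (KL) loss the cost can be a factor nearly as large as the dimension, even when the target is exactly a small tree.

Our starting point is the optimal dyadic decision tree (ODT) of Blanchard, Schäfer, Rozenholc and Müller [3], which builds on Donoho's work [7]. They prove that its risk is bounded, up to a constant, by the best tradeoff between approximation error and a penalty $\gamma$ per leaf. For classification and class probability estimation, their $\gamma$ depends on the dimension only through $\log d$. Density estimation is the exception: there they need $\gamma$ of order $(dK+\log n)\log(d)/n$. The extra factor enters their proof as the range of the logarithmic loss. One may suspect that it can be removed, since the progressive mixture rule of Catoni [4] and Yang [15], applied to all dyadic trees, achieves $\gamma$ of order $\log(d)/n$.

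We prove that the factor $d$ is necessary. For any fixed leading constant, every estimator returning a tree of size polynomial in $d$ needs $\gamma\ge cd/n$ to compete with dyadic trees of about $d\log d$ leaves. Its cut positions and leaf values may be arbitrary. Conversely, the factors $\log n$ and $\log d$ can be removed, and $K$ can be replaced by $\log^3(2K)$, if one accepts a larger leading constant and an output of cubic size. Both bounds extend to mixtures of $T$ trees, where the term $d$ is divided only by $\log(2T)$.

Earlier results on optimal trees mostly concern other losses. Klemelä [11] and Akakpo [1] treat dyadic density estimation in $L_2$. Xu, Ghosh and Tan [14] obtain oracle inequalities for non-dyadic regression and classification trees, with logarithmic dependence on $d$. The lower bounds for single trees in [12, 13] use targets that a small tree cannot represent well, whereas our targets are represented exactly. The closest work on KL loss is that of Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [6]. They note that selecting one element of an arbitrary dictionary can fail, and they construct optimal mixtures. That observation does not cover our estimators, which may leave the comparison class, use polynomially larger trees, and mix many of them.

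Our upper bound uses several existing ideas. Localizing in Hellinger distance before controlling KL loss appears in [6]. Exponential weights are combined across scales in [5, 9]. Aggregates with only two components appear for square loss in [2, 8]. Our sampling lemma is in the spirit of the rejection sampling argument of [10].

Section 2 fixes the framework and constructs the hard densities. Section 3 states the lower and upper bounds, and Section 4 lists what remains open. The theorems are proved in the appendix.

## 2 Setup and construction

We observe $n$ independent points with unknown density $f^*$ on $[0,1)^d$, and write $P$ for their law. Estimators may be randomized. Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Trees and forests

A *tree density* is a density that is constant on the leaves of a binary tree with axis-parallel cuts at arbitrary positions. Let $\mathcal F_{T,M}$ be the set of convex combinations of at most $T$ tree densities, each with at most $M$ leaves.

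A tree is *dyadic* if each cut halves the current cell. Let $\mathfrak B_{K,D}$ be the set of dyadic trees $\mathcal B$ with $|\mathcal B|\le D$ leaves, in which no branch cuts an axis more than $K$ times. We identify nodes with their cells. For a function $h$, let $h_{\mathcal B}$ be the function obtained by averaging $h$ on each leaf. Grafting one dyadic tree onto the leaves of another gives their common refinement $\mathcal B\vee\mathcal B'$. It is dyadic, has at most $|\mathcal B||\mathcal B'|$ leaves, and respects the same bound $K$.

### 2.2 Loss function and oracle inequalities

Write $KL(f,h)=\int f\log(f/h)$ and $H^2(f,h)=\int(\sqrt f-\sqrt h)^2$, and recall that $H^2\le KL$. If the density $h$ is constant on the leaves of $\mathcal B$, then
$$KL(f^*,h)=KL(f^*,f^*_{\mathcal B})+KL(f^*_{\mathcal B},h).\tag{1}$$
We study guarantees of the form
$$E\,KL(f^*,\widehat f)\le\min_{\mathcal B\in\mathfrak B_{K,D}}\Big(A\,KL(f^*,f^*_{\mathcal B})+\gamma|\mathcal B|\Big)\qquad\text{for every density }f^*.\tag{2}$$
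We call $A\ge1$ the *leading constant* and $\gamma$ the *penalty*. Case (3) of the main theorem of [3] gives (2) with $A=2$ and $\gamma=C(dK+\log n)\log(d)/n$. With no restriction on the output, (2) holds with $A=1$ and $\gamma=C\log(2d)/n$; this standard fact is recalled as Lemma 1.

### 2.3 A family of hard densities

Fix a real number $\lambda\ge1$, which will measure the size of the estimator, and assume
$$d\ge10^6\lambda,\qquad d\log_2d\le D\le\min(n,2^{d/4}).\tag{3}$$
Let $k=2^s$ be the power of two in $\big(d/(300\lambda),\,d/(150\lambda)\big]$. Let $N$ be the largest power of two not exceeding $D/(d\log_2d)$. Put
$$w=\lfloor d/2\rfloor,\qquad \varepsilon=\frac{Nk}{16n}<1.$$

Call the first binary digit of a coordinate its *bit*. Among the $d$ bits, we reserve:

- one for a *flag*;
- $\log_2N$ for a *copy index* $u$;
- $s$ for an *address* $a\in\{0,1\}^s$;
- $w$ for *data bits* $\xi_1,\dots,\xi_w$.

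Condition (3) leaves room for all of them.

A parameter $\theta$ assigns an address $\theta(u,j)$ to each copy $u$ and each $j\le w$. Under the density $f_\theta$, the flag equals 1 with probability $\varepsilon$. If it is 0, all other binary digits are independent and uniform. If it is 1, the same is true except for the data bits, which are
$$\xi_j=\mathbb I_{\{\theta(u,j)=a\}}.$$

Each of the $k$ addresses determines all $w$ data bits, so checking the addresses separately would take about $kw$ nodes per copy. A tree that knows $\theta$ can share almost all of these checks.

**Proposition 1.** *For every $\theta$ and $1\le i\le s$, some tree $\mathcal B_i\in\mathfrak B_{1,D}$ satisfies*
$$|\mathcal B_i|\le N(i+2)w,\qquad KL\big(f_\theta,(f_\theta)_{\mathcal B_i}\big)=\varepsilon w2^{-i}\log2 .$$
*Moreover, $f_\theta$ is constant on the leaves of a tree in $\mathfrak B_{1,D}$ with at most $N(s+2)w$ leaves.*

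*Proof.* Read the flag and stop if it is 0. Otherwise read $u$, and then the first $i$ address bits in order. After the $l$-th address bit, read each $\xi_j$ for which $\theta(u,j)$ first disagrees with the address at position $l$. Stop if one of these bits is 1, since $f_\theta$ vanishes there.

For each $u$, $l$ and $j$, exactly one node reads $\xi_j$. The tree therefore has $1+N(2^i+iw)\le N(i+1)w$ leaves.

Consider the surviving leaf with copy index $u$ and a given address prefix. Suppose $w'$ of the addresses $\theta(u,j)$ have this prefix. On that leaf, $w'$ data bits are unread and are determined by the remaining digits, which are uniform. The conditional divergence from the uniform law is thus $w'\log2$. The average of $w'$ over prefixes is $w2^{-i}$, which gives the formula.

For an exact representation, take $i=s$ and read the remaining data bits, stopping at any wrong value. This adds $Nw$ leaves. Finally, $N(s+2)w\le Nd\log_2d\le D$. □

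## 3 Statistical limits and guarantees

### 3.1 Lower bounds

**Theorem 1.** *Let $\lambda\ge1$, assume (3), and suppose*
$$T\le e^\lambda,\qquad M\le(d/\lambda)^\lambda .$$
*Let $\widehat f$ be any estimator with values in $\mathcal F_{T,M}$.*

*(i) There is a density $f^*$, constant on the leaves of a tree in $\mathfrak B_{1,D}$, such that*
$$E\,KL(f^*,\widehat f)\ge c\,\frac{d}{\lambda\log d}\cdot\frac Dn .$$

*(ii) If $\widehat f$ satisfies (2) for some $K\ge1$ and $A\ge1$, then*
$$\gamma\ge\frac{c\,d}{n\,\lambda\log\big(2\min(A,d)\big)} .$$

**Remarks and comments.**

- For one tree with at most $d^b$ leaves, where $b\ge1$ is fixed and $d$ is large, we can take $\lambda=2b$. Part (ii) then gives a penalty of order at least $d/n$ for each fixed $A$. The ODT has at most $1+ndK$ leaves, since it never splits an empty cell. It is therefore covered whenever $n$ and $K$ are polynomial in $d$.

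- On the class in part (i), unrestricted mixtures have risk at most $CD\log(d)/n$. A single tree of polynomial size loses a factor of order at least $d/\log^2d$ against them. Taking $\lambda=\max(1,\log(TM))$ shows that attaining their rate requires $\log(TM)$ of order at least $d/\log^2d$.

- The effect is specific to KL loss. Projecting the mixture of Lemma 1 in Hellinger distance gives one tree with at most $D$ leaves, whose squared Hellinger risk on the same class is at most $CD\log(d)/n$.

- The proof rests on addresses that are absent from the sample. For such an address, the data bits look like a sparse random vector. A small tree cannot keep reading after every possible pattern of ones, so it stops with a constant fraction of the bits unread. Each unread bit costs $\log2$.

### 3.2 A matching oracle inequality

**Theorem 2.** *There are absolute constants $A_0$ and $C$ with the following property. For all $d,K,D,T\ge1$ and $n\ge4$, some randomized estimator with values in $\mathcal F_{T,D^3}$ satisfies (2) with $A=A_0$ and*
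$$\gamma=\frac Cn\left(\log(2d)+\frac{d\,\log^3(2K)}{\log(2T)}\right).$$
*Its trees are dyadic and cut each axis at most $K$ times along a branch. If $T\ge2$, each has at most $D^2$ leaves.*

Let $\gamma^*$ denote the infimum of the penalties for which some estimator with values in $\mathcal F_{T,M}$ satisfies (2).

**Corollary 1.** *Fix $b\ge4$ and $A\ge A_0$. There are constants $d_0,c,C>0$, depending only on $b$ and $A$, such that the following holds. If $d\ge d_0$, $d\log_2d\le D\le n$ and $D^3\le M\le d^b$, then for all $T,K\ge1$,*
$$c\left(\log d+\frac d{\log(2T)}\right)\le n\gamma^*\le C\left(\log d+\frac{d\,\log^3(2K)}{\log(2T)}\right).$$

**Comments.** For bounded $K$, which includes binary features, the corollary gives the exact order of the penalty jointly in $d$, $n$ and $T$. The penalty $\log(d)/n$ of unrestricted mixtures is reached precisely when $\log T$ is of order at least $d/\log d$.

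Theorem 2 also improves the penalty in low dimension. For the choice $K\asymp\log n$ suggested in [3], it lowers $n\gamma$ for a single tree from order $d\log d\,\log n$ to order $d(\log\log n)^3$. No upper or lower bound on $f^*$ is assumed.

The estimator first fits a tree in Hellinger distance, and then repairs the small region where this tree is too low. The repair uses the fact that two trees which agree on a coarse skeleton have comparable losses. Large differences in loss thus depend on few choices, while the many fine choices matter little.

## 4 Discussion

The linear dependence on $d$ in the density bound of [3] is shared by every method that returns a tree of polynomial size. Averaging $T$ such trees reduces it only by a factor of order $\log(2T)$. The other factors in that bound can be removed or, in the case of $K$, made polylogarithmic.

Three questions remain open. We do not know whether any dependence on $K$ is necessary. When the target is exactly a tree and $K$ is bounded, our bounds for one tree of polynomial size differ by a factor $\log d$. Finally, Theorem 2 makes no claim of computational efficiency, and we have not shown that the ODT itself, or any tree with $O(D)$ leaves, attains its penalty.

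## A Proofs of the theorems

### Proof of Theorem 1

Draw the addresses $\theta(u,j)$ independently and uniformly. We will show that, averaging also over $\theta$,
$$E\,KL(f_\theta,\widehat f)\ge\frac{\varepsilon w\log2}{8}.\tag{4}$$
We may condition on the internal randomness of the estimator.

Draw a new point from $f_\theta$ conditioned on flag 1. Write it as $(\xi,y)$, where $\xi$ consists of the data bits and $y$ of all other digits, including $u$ and $a$. Let $F$ be the conditional mass function of the data bits given $y$ under $\widehat f$. Under $f_\theta$, the vector $\xi$ is determined by $y$, so the chain rule gives
$$E\,KL(f_\theta,\widehat f)\ge\varepsilon\,E\log\frac1{F(\xi)}.$$
(If $F$ is undefined with positive probability, the risk is infinite.) Once $y$ is fixed, each axis-parallel cut either reads a data bit or has a fixed outcome. Hence $F$ is a convex combination of at most $T$ mass functions on $\{0,1\}^w$, each constant on the leaves of a Boolean decision tree with at most $M$ leaves.

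Let $S$ be the set of addresses seen in the sample with flag 1 and copy index $u$. Let $U=\{j:\theta(u,j)\notin S\}$. Both sets are determined by the sample and $u$. Also, $S$ is independent of $(\theta,a)$, and $E|S|\le n\varepsilon/N=k/16$. By Markov's inequality, the event
$$\mathcal G=\{a\notin S,\ \ |S|\le k/2,\ \ |U|\ge w/2\}$$
has probability at least $1-\frac1{16}-\frac18-\frac18=\frac{11}{16}$.

Condition on the sample and on $y$, and suppose $\mathcal G$ holds. The addresses $\theta(u,j)$, $j\in U$, are independent and uniform outside $S$. Thus $\xi_j=0$ for $j\notin U$, and the bits in $U$ are independent Bernoulli variables with parameter
$$q=\frac1{k-|S|}\in\Big[\frac1k,\frac2k\Big].$$

Take one of the Boolean trees, set the bits outside $U$ to zero, and remove redundant tests. A leaf reached by reading $i$ ones and $j$ zeros has probability $q^i(1-q)^j$. The leaves with $i\ge3\lambda$ have total probability at most $Mq^{3\lambda}$. For the others, we use the identity
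$$\sum_{\text{leaves}}\frac{(q/2)^i(1-q)^j}{(1-q/2)^{i+j}}=1,$$
whose terms are the leaf probabilities under another product measure. It shows that the leaves with $i<3\lambda$ and $i+j\ge w/4$ have total probability at most $8^\lambda(1-q/2)^{w/4}$.

We have $q\le600\lambda/d\le(\lambda/d)^{1/2}\le10^{-3}$, so $Mq^{2\lambda}\le1$. We also have $qw/8\ge6\lambda$. The tree therefore reads at least $w/4$ bits of $U$ with probability at most
$$10^{-3\lambda}+8^\lambda e^{-6\lambda}\le\frac{e^{-\lambda}}4\le\frac1{4T}.$$

With conditional probability at least $3/4$, every one of the trees thus leaves at least $w/4$ data bits unread at $\xi$. Each component of $F$ is then constant on a set of at least $2^{w/4}$ points containing $\xi$, so $F(\xi)\le2^{-w/4}$. Since $\frac{11}{16}\cdot\frac34\ge\frac12$ and $F\le1$, this proves (4).

Fix a $\theta$ whose risk satisfies (4). Part (i) follows from Proposition 1 and the bounds $N\ge D/(2d\log_2d)$, $k\ge d/(300\lambda)$ and $w\ge d/3$.

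For part (ii), let $i=\lceil\log_2(16A)\rceil$. Apply (2) with the tree $\mathcal B_i$ if $i\le s$, and with the exact tree otherwise. In both cases the approximation term is at most half the right-hand side of (4). Therefore
$$\gamma\,N\big(\min(i,s)+2\big)w\ge\frac{\varepsilon w\log2}{16}.$$
Substituting $\varepsilon=Nk/(16n)$ finishes the proof. □

### Proof of Theorem 2

The proof uses Lemmas 1 and 2, given at the end of the appendix. Assume first that $T\ge2$. Split the sample into four blocks of size $m=\lfloor n/4\rfloor$, and put
$$\tau=\log T,\qquad \Gamma=\log(2d)+d\log^3(2K)/\tau .$$
Fix a comparison tree $\mathcal B^*\in\mathfrak B_{K,D}$ with finite approximation error. The estimator will not depend on it.

Let $\phi(x,y)=x\log(x/y)-x+y\ge0$, so that $KL(f,h)=\int\phi(f,h)$ for densities. Maximizing over $x\ge0$ shows that, for $y,z>0$ and real $v$,
$$xv\le\phi(x,z)+z(e^v-1),\qquad \phi(x,y)\le2\phi(x,z)+\frac{(z-y)^2}y.\tag{5}$$

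**Step 1: localization.** Build the density $g$ of Lemma 1 from the first two blocks, and condition on these blocks until the end of the proof. Put
$$\eta=KL(f^*,g)+KL(f^*,f^*_{\mathcal B^*}).$$
Let $f_0$ minimize $H^2(g,\cdot)$ among densities that are constant on the leaves of some tree in $\mathfrak B_{K,D}$, and call that tree $\mathcal B_0$. Then $H^2(g,f_0)\le H^2(g,f^*_{\mathcal B^*})\le2\eta$. Define
$$\Omega=\{g>4f_0\},\qquad r=g\,\mathbb I_\Omega .$$
On $\Omega$ we have $g\le4(\sqrt g-\sqrt{f_0})^2$. Everywhere, $f^*\le2g+2(\sqrt{f^*}-\sqrt g)^2$. Hence
$$\int r\le8\eta,\qquad P(\Omega)\le18\eta.\tag{6}$$
Outside $\Omega$ we have $f_0>0$ and $(g-f_0)^2/f_0\le9(\sqrt g-\sqrt{f_0})^2$. The second inequality in (5) gives
$$\int_{\Omega^c}f^*\log\frac{f^*}{f_0}\le\int_{\Omega^c}\phi(f^*,f_0)+\int_\Omega f_0\le C\eta.\tag{7}$$

To each $\mathcal B\in\mathfrak B_{K,D}$ associate the function
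$$F_{\mathcal B}=f_0+r_{\mathcal B_0\vee\mathcal B}.$$
It has integral $1+\int r$ and is constant on the leaves of a tree with at most $D^2$ leaves. Since $\Omega$ is a finite union of dyadic cells, $r$ has a positive average on every dyadic cell meeting $\Omega$. In particular $F_{\mathcal B}>0$.

Let $\mathcal A=\mathcal B_0\vee\mathcal B^*$. From $g\le4f_0+r$ we get $F_{\mathcal B^*}\ge g_{\mathcal A}/4$. By (1) and the data processing inequality, $KL(f^*,g_{\mathcal A})\le\eta$. Therefore
$$\int_\Omega f^*\log\frac{f^*}{F_{\mathcal B^*}}\le KL(f^*,g_{\mathcal A})+(1+\log4)P(\Omega)\le C\eta.\tag{8}$$

**Step 2: candidate trees.** Call a point of the third block *marked* if it lies in $\Omega$. Let $Z$ be the number of marked points, so that $EZ=mP(\Omega)$. Let $\mathfrak C$ be the set of trees in $\mathfrak B_{K,D}$ in which every internal node contains a marked point.

Prune $\mathcal B^*$ at all nodes containing no marked point, obtaining $\mathcal B^\circ\in\mathfrak C$. Undoing one cut at most doubles the volume of the cell of the common refinement containing a given point. So it lowers $F_{\mathcal B}$ by at most a factor 2, and only inside that node. Summing over the internal nodes $v$ of $\mathcal B^*$ gives
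$$E\int_\Omega f^*\log\frac{F_{\mathcal B^*}}{F_{\mathcal B^\circ}}\le\sum_vP(v\cap\Omega)\big(1-P(v\cap\Omega)\big)^m\le\frac{|\mathcal B^*|}m.\tag{9}$$
We now condition on the third block as well.

**Step 3: skeletons.** Below, $t$ always denotes a power of two. Let $V_t(\mathcal B)$ be the set of nodes whose depth is a positive multiple of $t$ and which have a descendant $t$ levels below them. We use two properties.

- We have $|V_t(\mathcal B)|\le|\mathcal B|/t$, since these nodes start disjoint paths of $t$ internal nodes each.
- The leaf containing a point $x$ lies fewer than $2t$ levels below the deepest node of $V_t(\mathcal B)\cup\{\text{root}\}$ containing $x$. Otherwise the node $t$ levels further down would also belong to $V_t(\mathcal B)$.

There are $\binom{d+2t}d$ vectors of $d$ nonnegative integers with sum at most $2t$. Put
$$\sigma_t=\log\left(8^t\binom{d+2t}d\right).$$
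This sequence increases and satisfies $\sigma_{2t}\le2\sigma_t$ and $t\le\sigma_t\le Ct\log(2+d/t)$. Let $t_0$ be the smallest $t$ with $\sigma_t\ge\tau$, so that $\sigma_{t_0}\le\max(2\tau,\sigma_1)$. Let $t_1$ be the smallest $t\ge\max(t_0,dK)$.

For $t_0\le t\le t_1$, put two trees of $\mathfrak C$ in the same *class at scale $t$* if their sets $V_{t'}$ agree for all powers of two $t'\ge t$. The classes are nested, and there is only one at scale $t_1$. For distinct trees, let $\delta(\mathcal B,\mathcal B')=\sigma_t$, where $t$ is the smallest scale at which they share a class. With $\delta(\mathcal B,\mathcal B)=0$, this is a metric. Define
$$\underline F_{\mathcal B}=\min_{\mathcal B'\in\mathfrak C}e^{\delta(\mathcal B,\mathcal B')}F_{\mathcal B'}\le F_{\mathcal B}.$$
By the triangle inequality, $\log\underline F_{\mathcal B}(x)$ varies by at most $\sigma_t$ as $\mathcal B$ ranges over a class at scale $t$.

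We show that replacing $F$ by $\underline F$ costs little. Fix $\mathcal B\in\mathfrak C$ and now write $\mathcal A=\mathcal B_0\vee\mathcal B$. For a vector $\nu$ of nonnegative integers with sum $|\nu|$, let $\mathcal A^\nu$ be the partition obtained by splitting each cell of $\mathcal A$ into $2^{\nu_j}$ equal parts along axis $j$, for every $j$.

Let $\mathcal B'$ share a class with $\mathcal B$ at scale $t$. Let $x\in\Omega$, and let $I$ and $I'$ be its cells in $\mathcal A$ and $\mathcal B_0\vee\mathcal B'$. By the second property above, the leaves of $\mathcal B$ and $\mathcal B'$ containing $x$ both arise from one cell by fewer than $2t$ cuts. So $I\cap I'$ arises from each of $I$ and $I'$ by at most $2t$ cuts. It follows that
$$r_{\mathcal B_0\vee\mathcal B'}(x)\ge4^{-t}\,r_{\mathcal A^\nu}(x)\qquad\text{for some }\nu\text{ with }|\nu|\le2t .$$
Since $F_{\mathcal B}/F_{\mathcal B'}\le\max(1,r_{\mathcal A}/r_{\mathcal B_0\vee\mathcal B'})$, we obtain on $\Omega$
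$$\frac{F_{\mathcal B}}{\underline F_{\mathcal B}}\le1+\sum_t2^{-t}\binom{d+2t}d^{-1}\sum_{|\nu|\le2t}\frac{r_{\mathcal A}}{r_{\mathcal A^\nu}} .$$
Integrating cell by cell gives $\int_\Omega r\,r_{\mathcal A}/r_{\mathcal A^\nu}\le\int r$. The first inequality in (5) then yields, for every $\mathcal B\in\mathfrak C$,
$$\int_\Omega f^*\log\frac{F_{\mathcal B}}{\underline F_{\mathcal B}}\le KL(f^*,g)+\int r\le C\eta.\tag{10}$$

**Step 4: weights and learning rates.** Arrange the classes in a hierarchy. Its top is the class at scale $t_1$. The children of a class at scale $2t$ are its subclasses at scale $t$, and the children of a class at scale $t_0$ are its trees. We give each step down a rate $\beta\le1$, and each child a weight $\pi$, so that the weights of siblings sum to at most one. Let $c_0=1/220$. The *cost* of a step is $\beta^{-1}\log(1/\pi)$, and we bound the costs along the path to a tree $\mathcal B$.

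*Step to an individual tree.* Take $\beta=c_0\tau/\sigma_{t_0}$ and $\pi=(8d)^{-|\mathcal B|}$. These weights sum to at most one, as in Lemma 1. The cost is at most
$$C|\mathcal B|\log(2d)\,(1+\sigma_1/\tau)\le C\Gamma|\mathcal B|.$$

*Step to a scale $t\le d$.* A child is determined by its set $V=V_t$. Together with the root, $V$ forms a rooted tree in which each node arises from its parent by $t$ cuts. There are at most $4^j$ shapes with $j$ edges, and at most $2^t\binom{d+t}d\le e^{\sigma_t}$ choices per edge. We may therefore take
$$\beta=\frac{c_0\tau}{\sigma_t}\sqrt{\frac td},\qquad \pi=\tfrac12\,(8e^{\sigma_t})^{-|V|}.$$
Then $\log(1/\pi)\le3\sigma_t|\mathcal B|/t$, and the total cost of these steps is at most
$$\frac{C|\mathcal B|}\tau\sum_{t\le d}\sqrt{dt}\,\log^2(2+d/t)\le\frac{Cd|\mathcal B|}\tau .$$

*Step to a scale $t>d$.* Here $t<dK$, so there are at most $\log_2(2K)$ such steps. Each node of $V=V_t$ is one of at most $Z(K+1)^d$ cells containing a marked point. With $z=(2K)^{-4d}$, we may take
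$$\beta=\frac{c_0\tau}{\sigma_t\log_2(2K)},\qquad \pi=z^{|V|}(1+z)^{-Z(K+1)^d}.$$
Then $\log(1/\pi)\le4d\log(2K)|\mathcal B|/t+Z(2K)^{-3d}$ and $\sigma_t\le Ct$. The total cost of these steps is at most $Cd\log^3(2K)|\mathcal B|/\tau+CZ$.

The sum of all costs along the path to $\mathcal B$ thus satisfies
$$\operatorname{cost}(\mathcal B)\le C(\Gamma|\mathcal B|+Z).\tag{11}$$
Next, multiply the rate of each step by the value of $\sigma$ at the parent's scale. Since $\sigma_{2t}\le2\sigma_t$ and $\sum_{t\le d}\sqrt{t/d}\le4$, these products satisfy
$$\sum_{\text{steps}}\beta\,\sigma_{\text{parent}}\le c_0\tau(1+8+2)=\tau/20.\tag{12}$$

**Step 5: the estimator.** For $G:\mathfrak C\to\mathbb R$, put $\Phi_G(\mathcal B)=G(\mathcal B)$ on individual trees. For a class $\mathsf c$ with children $\mathsf c'$, define recursively
$$\Phi_G(\mathsf c)=\frac1\beta\log\sum_{\mathsf c'}\pi(\mathsf c')e^{\beta\Phi_G(\mathsf c')}.$$
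Let $\rho_G$ be the law of the tree reached by descending from the top with transition probabilities $\pi(\mathsf c')e^{\beta(\Phi_G(\mathsf c')-\Phi_G(\mathsf c))}$. Directly from the definition,
$$\Phi_0(\text{top})\le0,\qquad\Phi_G(\text{top})\ge G(\mathcal B)-\operatorname{cost}(\mathcal B).\tag{13}$$

Let $L_x(\mathcal B)=\mathbb I_\Omega(x)\log\underline F_{\mathcal B}(x)$. Write $X_1,\dots,X_m$ for the fourth block, and put $G_i=\sum_{j\le i}L_{X_j}$. Choose $i$ uniformly in $\{0,\dots,m-1\}$ and draw $T$ independent trees from $\rho_{G_i}$. Let $\overline F$ be the average of their functions $F_{\mathcal B}$, and return
$$\widehat f=\overline F\Big/\Big(1+\int r\Big).$$

Fix $G$ and $x\in\Omega$. Write $\rho=\rho_G$, $Q=\rho_{G+L_x}$ and $\Delta=\Phi_{G+L_x}-\Phi_G$. Along the path to $\mathcal B$,
$$\log\frac{Q(\mathcal B)}{\rho(\mathcal B)}=\sum_{\text{steps}}\beta\,\big(\Delta(\mathsf c')-\Delta(\mathsf c)\big).\tag{14}$$
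By induction, $\Delta(\mathsf c)$ lies between the minimum and the maximum of $L_x$ on $\mathsf c$. By Step 3 and (12), the quantity in (14) is therefore at most $\tau/20$ in absolute value.

The $Q$-mean of each term in (14) is an average of conditional KL divergences, so it is nonnegative. As all rates are at most one,
$$KL(Q,\rho)\le\sum_{\text{steps}}E_Q\big[\Delta(\mathsf c')-\Delta(\mathsf c)\big]=E_QL_x-\Delta(\text{top}).$$
Lemma 2 and $F\ge\underline F$ now show that, for trees drawn from $\rho_G$,
$$\mathbb I_\Omega(x)\,E\log\overline F(x)\ge\Phi_{G+L_x}(\text{top})-\Phi_G(\text{top})-3\,\mathbb I_\Omega(x).$$
This also holds for $x\notin\Omega$, where both sides vanish.

Take $G=G_i$ and $x=X_{i+1}$, which is independent of $G_i$, and average over $i$. The sum telescopes, and (13) gives
$$E\int_\Omega f^*\log\overline F\ge\int_\Omega f^*\log\underline F_{\mathcal B^\circ}-\frac{\operatorname{cost}(\mathcal B^\circ)}m-3P(\Omega).\tag{15}$$

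Since $\overline F\ge f_0$,
$$KL(f^*,\widehat f)\le\int r+\int_{\Omega^c}f^*\log\frac{f^*}{f_0}+\int_\Omega f^*\log\frac{f^*}{\overline F}.$$
Average over the third block and combine (6)–(11) with (15), using $EZ=mP(\Omega)$. Given the first two blocks, the risk is at most $C\eta+C\Gamma|\mathcal B^*|/m$. By Lemma 1,
$$E\eta\le2KL(f^*,f^*_{\mathcal B^*})+C|\mathcal B^*|\log(2d)/m.$$
This proves the theorem for $T\ge2$.

For $T=1$, run the construction with two draws $\mathcal B,\mathcal B'$. The output is constant on the leaves of the single tree $\mathcal B_0\vee\mathcal B\vee\mathcal B'$, which has at most $D^3$ leaves. □

### Proof of Corollary 1

The upper bound is Theorem 2.

For the term $\log d$, consider the $d$ densities equal to $1+\alpha$ and $1-\alpha$ on the two halves of one axis, where $\alpha^2=\log(d)/(4n)$. Each has two leaves and divergence at most $\alpha^2$ from the uniform density. Their pairwise $L_1$ distances equal $\alpha$. For $d\ge16$, Fano's inequality shows that for one of them, any estimator has $L_1$ error at least $\alpha/2$ with probability at least $1/2$. Pinsker's inequality gives $2\gamma^*\ge\alpha^2/16$.

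For the other term, put $\lambda=\max(2b,\log T)$ and take $d_0$ large. If $\lambda>10^{-6}d$, then $d/\log(2T)$ is bounded and the previous bound suffices. Otherwise (3) holds. The function $x\mapsto(d/x)^x$ increases on $(0,d/e]$, so $(d/\lambda)^\lambda\ge(d/(2b))^{2b}\ge d^b\ge M$. Theorem 1(ii) completes the proof. □

### Auxiliary lemmas

The first lemma is a standard application of the progressive mixture rule [4, 15].

**Lemma 1.** *From $2m$ observations one can construct a positive density $g$, constant on the cells of the dyadic grid of side $2^{-K}$, such that*
$$E\,KL(f^*,g)\le\min_{\mathcal B\in\mathfrak B_{K,D}}\left(KL(f^*,f^*_{\mathcal B})+\frac{(1+\log(8d))\,|\mathcal B|}m\right).$$

*Proof.* Let $N_v$ count those of the first $m$ points that fall in the leaf $v$. Let $h^{\mathcal B}$ be the histogram giving $v$ mass $(N_v+1)/(m+|\mathcal B|)$. The bound $E[(N_v+1)^{-1}]\le((m+1)P(v))^{-1}$ and Jensen's inequality give
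$$E\,KL(f^*_{\mathcal B},h^{\mathcal B})\le\log\frac{m+|\mathcal B|}{m+1}\le\frac{|\mathcal B|}m.$$
There are at most $(4d)^{j-1}$ dyadic trees with $j$ leaves. So $\sum_{\mathcal B}(8d)^{-|\mathcal B|}\le1$, and there is a prior giving each $\mathcal B$ mass at least $(8d)^{-|\mathcal B|}$.

Let $X_1,\dots,X_m$ be the remaining points, and let $g_i$ be the posterior mean of the $h^{\mathcal B}$ after $i$ of them. Then
$$\prod_{i<m}g_i(X_{i+1})\ge(8d)^{-|\mathcal B|}\prod_{i<m}h^{\mathcal B}(X_{i+1}).$$
Take logarithms and expectations, and set $g=m^{-1}\sum_{i<m}g_i$. The claim follows from convexity and (1). □

The second lemma has no dependence on the range of the function $L$, which is what Step 5 requires.

**Lemma 2.** *Let $T\ge2$. Let $\rho$ and $Q$ be positive probability vectors on a finite set, with $W=Q/\rho\in[T^{-1/20},T^{1/20}]$. For any real function $L$ and independent $\zeta_1,\dots,\zeta_T$ with law $\rho$,*
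$$E\log\frac1T\sum_{i=1}^Te^{L(\zeta_i)}\ge E_QL-KL(Q,\rho)-3 .$$

*Proof.* Write $L_i=L(\zeta_i)$ and $W_i=W(\zeta_i)$. By Jensen's inequality, the left-hand side is nondecreasing in the number of draws, so we may discard some of them.

Suppose $T\le3000$. Then $W\in[2/3,3/2]$, so $\omega_1=(1+W_1-W_2)/2$ and $\omega_2=1-\omega_1$ are nonnegative. They satisfy $E[\omega_1L_1+\omega_2L_2]=E_QL$. The claim follows from
$$\log\frac{e^{L_1}+e^{L_2}}2\ge\omega_1L_1+\omega_2L_2-\log2.$$

Suppose $T>3000$. Put $R=\max(2,T^{1/20})$ and $J=\lfloor T/2\rfloor\ge20R^2$. The variables $Y_i=W_i-1/R$ lie in $[0,R]$, have mean $1-1/R\ge1/2$, and have variance at most $R$. For $i\le J$, let $\chi_i$ be the indicator of $\sum_{l<i}Y_l\le J/4$, and put $\Sigma=\sum_{i\le J}\chi_iY_i$.

We always have $\Sigma\le J/4+R$. By Chebyshev's inequality, $\Sigma>J/4$ with probability at least $1-16R/J$. Hence
$$E\Sigma\ge J/4-4R\ge(1-1/R)(J/4+R).$$
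So $\kappa=(1-1/R)/E\Sigma$ satisfies $\kappa\Sigma\le1$ and $\kappa\le4/J$. Define nonnegative weights with sum one by
$$\omega_i=\kappa\chi_iY_i\quad(i\le J),\qquad\omega_i=(1-\kappa\Sigma)/J\quad(J<i\le2J).$$
Since $\chi_i$ is independent of $\zeta_i$, we have $\kappa\sum_{i\le J}E\chi_i=1$. Consequently, for every function $h$,
$$E\sum_i\omega_ih(\zeta_i)=E_\rho\big[(W-1/R)h\big]+\frac1RE_\rho h=E_Qh .$$
Moreover $2J\omega_i\le8\max(W_i,1)$ for every $i$. By concavity of the logarithm,
$$\log\frac1{2J}\sum_{i\le2J}e^{L_i}\ge\sum_i\omega_i\big(L_i-\log(2J\omega_i)\big)\ge\sum_i\omega_i\big(L_i-\log\max(W_i,1)\big)-\log8 .$$
Take expectations. Since $E_Q\log\max(W,1)\le KL(Q,\rho)+1/e$ and $1/e+\log8<3$, the claim follows. □
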